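# OPTIMAL CONTROL PROBLEMS WITH CONCENTRATION EFFECTS: THE WORST-CASE ORDER OF APPROXIMATION BY PIECEWISE CONSTANT DiPERNA-MAJDA MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kružík and Roubíček approximated control problems coercive in $L^p$ by DiPerna-Majda measures that are piecewise constant on a time grid of step $h$. They proved convergence, without a rate, when the state-dependent terms grow more slowly than $|u|^p$. Here the critical growth is admitted and the rate is determined. We treat coercive Bolza problems without state or end-point constraints. The data, divided by $1+|u|^p$, extend continuously to infinite controls and have smoothness $\alpha\in[1,2]$ in time and state. The Lipschitz constant of the data in the state grows at most like $|u|^{\theta p}$, $0\le\theta\le1$. Then, with no assumption on optimal controls, the error of the optimal value is $O(h^\kappa)$ plus an interpolation error in the control variable, where
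$$\kappa=\max\Big\{\frac1{1+\theta},\frac{\alpha}{1+\alpha}\Big\}.$$
For all $p,\alpha,\theta$ this exponent is the best possible in the class. If $\alpha=2$ and the Lipschitz constant of the state derivative also grows at most like $|u|^{\theta p}$, the exponent $1/(1+\theta-\theta^2/2)$ is obtained; its optimality for $0<\theta<1$ is left open.

**Key words.** Optimal control, impulse control, concentrations, oscillations, DiPerna-Majda measures, critical growth, error estimates.

**AMS subject classification.** 49M25, 49N25, 49J45, 65K10.

## 1 Motivation – examples

If the cost of a control grows no faster than its effect on the state, minimizing sequences may concentrate as well as oscillate. Kružík and Roubíček [12] relaxed such problems by the measures of DiPerna and Majda [7] and discretized them on a fixed time grid, following the approximation theory of Roubíček [15]. Their scheme preserves the convexity that the relaxed problem may have. Its convergence [12, Propositions 5.1 and 5.2] is proved without a rate, and only if the terms of critical growth $|u|^p$ are independent of the state.

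State-dependent critical terms are usually handled by a change of time; see Warga [17], Bressan and Rampazzo [3], or Miller [13]. Error bounds for schemes posed in the new time variable were given by Camilli and Falcone [5] and by Porto, Silva and Silva [14]. Semidefinite relaxations are due to Claeys, Henrion and Kružík [6] and, for critical coupling, to Henrion, Kružík and Weisser [9]. For error estimates with jumping controls and linear state equations see e.g. Hafemeyer et al. [8]. For bounded controls the first order is classical, and higher orders were obtained under further hypotheses by Veliov [16] and by Krastanov and Veliov [11]. We know of no earlier rate for the scheme of [12] for nonlinear problems with concentrations.

The discrete measures are recalled in Section 2 and the class of problems is specified in Section 3. Section 4 estimates the effect of averaging a relaxed control. The main results are the error estimate, Theorem 5.1, and the matching lower bound, Theorem 6.1. Both concern the optimal value of coercive problems without state or end-point constraints. To get a rate we require the data to be at least Lipschitz in time, which [12] does not.

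Two examples show what is to be expected.

**1.1 Example.** Consider the problem
$$
\text{Minimize }\int_0^1(1+t)|u|^p\,dt+\big(y(1)-\tfrac32\big)^2\quad\text{subject to }\ \frac{dy}{dt}=|u|^p,\ \ y(0)=0 .\tag{1}
$$
The cost equals $\frac54+(y(1)-1)^2+\int_0^1t|u|^p\,dt$. Its infimum $\frac54$ is approached by $|u|^p=1/\varepsilon$ on $(0,\varepsilon)$ and $u=0$ elsewhere. In the discrete problem, $y$ is affine on the $j$-th time step, with an increment $m_j\ge0$. The last integral becomes $\sum_jt_jm_j$, where $t_j=(j-\frac12)h$. Hence the error is at least
$$(y(1)-1)^2+\tfrac h2y(1)\ge \tfrac h2-\tfrac{h^2}{16}.$$

**1.2 Example.** Let now $u=(u_1,u_2)$, and add $|u|^p(y-u_1/|u|)^2$ to the integrand in (1). The infimum is still $\frac54$: take the previous controls with $u_1/|u|=t/\varepsilon$. Thus the control has to turn while the state jumps.

A discrete control cannot turn within one step, and the new term costs at least $m_j^3/12$ there. For $\lambda>0$ we have
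$$t_jm_j+\tfrac1{12}m_j^3\ge\lambda m_j-\tfrac43(\lambda-t_j)_+^{3/2},$$
and $h\sum_j(\lambda-t_j)_+^{3/2}\le\frac25\lambda^{5/2}$ by convexity. With $\lambda=(3h/4)^{2/3}$, the error is therefore at least
$$
(y(1)-1)^2+\lambda y(1)-\tfrac25\lambda\ \ge\ \tfrac35\big(\tfrac{3h}4\big)^{2/3}-\tfrac14\big(\tfrac{3h}4\big)^{4/3}.\tag{2}
$$

So critical coupling can reduce the order to $2/3$, even for data polynomial in $(t,y)$. Theorem 5.1 will show that nothing worse happens for $C^{1,1}$ data.

## 2 Discrete DiPerna-Majda measures in brief

Let $1\le p<\infty$, and let $\gamma\mathbb R^m$ be the compactification of $\mathbb R^m$ by the sphere at infinity. We put $w(s)=(1+|s|^p)^{-1}$, with $w=0$ on that sphere.

As in [12], we divide $[0,T]$ into equal steps of length $h$ and triangulate $\gamma\mathbb R^m$, identified with a polyhedron. The nodes are $s_1,\dots,s_L$. The nodal basis functions satisfy $\varphi_l\ge0$ and $\sum_l\varphi_l=1$. A discrete DiPerna-Majda measure has the form $\sum_lq_l(t)\,dt\otimes\delta_{s_l}$, where
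$$
q_l\ge0\ \text{ is constant on each time step},\qquad\sum_lq_l\,w(s_l)=1 .\tag{3}
$$
Interpolation in the control variable is denoted by $\Pi\phi=\sum_l\phi(s_l)\varphi_l$.

## 3 The control problem and its relaxation

We study the problem
$$
\text{(P)}\qquad\begin{cases}\text{Minimize}&\displaystyle\int_0^Ta(t,y,u)\,dt+f(y(T))\\[1mm]
\text{subject to}&dy/dt=c(t,y,u),\quad y(0)=y_0,\\
&y\in W^{1,1}(0,T;\mathbb R^n),\quad u\in L^p(0,T;\mathbb R^m).\end{cases}
$$
Put $F=(c_0,a_0):=(wc,wa)$. Fix $\alpha\in[1,2]$ and $\theta\in[0,1]$, and let $v=w^{1-\theta}$, with $v\equiv1$ if $\theta=1$. By $\|\cdot\|_\alpha$ we mean the $C^{0,1}$-norm if $\alpha=1$ and the $C^{1,\alpha-1}$-norm otherwise. The closed ball of radius $R$ in $\mathbb R^n$ is $B_R$. We assume that, with some constants $\beta$ and $\beta_R$, for all $R>0$:

**(A1)** $F$ extends continuously to $[0,T]\times\mathbb R^n\times\gamma\mathbb R^m$, and
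$$|c(t,r,s)|\le\beta(1+|s|^p)(1+|r|),\qquad a(t,r,s)\ge|s|^p/\beta,\qquad f\ge0,\qquad|y_0|\le\beta ;$$

**(A2)** $\|F(\cdot,\cdot,s)\|_\alpha\le\beta_R$ on $[0,T]\times B_R$ for every $s$, and $\|f\|_\alpha\le\beta_R$ on $B_R$;

**(A3)** $F(t,\cdot,s)$ is Lipschitz on $B_R$ with constant $\beta_Rv(s)$.

Condition (A3) says that $(c,a)$ has the Lipschitz constant $\beta_R(1+|s|^p)^\theta$ in the state. The growth allowed in [12] corresponds to $\theta<1$. In the critical case $\theta=1$, (A3) follows from (A2). For one refinement we shall also use:

**(A4)** $\alpha=2$, and $\partial_rF(\cdot,\cdot,s)$ is Lipschitz on $[0,T]\times B_R$ with constant $\beta_Rv(s)$.

Constants $C$ depend only on $T,n,p,\alpha,\theta,\beta$ and the $\beta_R$.

We use the classical change of time $d\tau=(1+|u|^p)\,dt$, cf. [3, 13, 17], as a tool for the proofs. Let $k=n+3$ and $z=(t,x)\in\mathbb R^k$, where $x$ consists of a clock variable, the state $y$, and the accumulated cost $y^0$. Put
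$$X(z,s)=\big(w(s),\,1,\,F(t,y,s)\big),\qquad g(z)=y^0+f(y).$$
For a measure $\nu$ on $\gamma\mathbb R^m$, we write $X(z,\nu)$, $w(\nu)$, $v(\nu)$ for the integrals of these functions with respect to $\nu$.

A *process* of length $S$ is a step function $\tau\mapsto\mu_\tau$ on $[0,S]$ whose values are finitely supported probability measures on $\gamma\mathbb R^m$. For an interval $I$, let $\mu_I$ be the mean of $\mu$ over $I$, and put
$$\operatorname{dur}(I)=\int_Iw(\mu_\tau)\,d\tau,\qquad\ell(I)=\int_Iv(\mu_\tau)\,d\tau .$$
The first quantity is the duration of $I$ in the original time. Since $w\le v\le1$, Hölder's inequality gives
$$
\operatorname{dur}(I)\le\ell(I)\le\operatorname{dur}(I)^{1-\theta}|I|^\theta\le|I| .\tag{4}
$$
The process is *admissible* if $\operatorname{dur}([0,S])=T$. Its trajectory and cost are defined by
$$z'=X(z,\mu_\tau),\qquad z(0)=(0,0,y_0,0),\qquad\mathcal J(\mu)=g(z(S)).$$
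By (A1), an admissible process satisfies
$$
T\le S\le T+\beta\mathcal J(\mu),\qquad|y|\le(1+\beta)e^{\beta S}.\tag{5}
$$
The following relaxation statement is standard.

**3.1 Proposition.** *Let (A1) and (A2) hold. Then $\inf(\mathrm P)$ equals the infimum of $\mathcal J$ over admissible processes.*

*Proof.* The cost in (P) is continuous on $L^p$. Indeed, let $u_j\to u$ in $L^p$. Passing to a subsequence, we have convergence a.e. with an $L^p$-majorant. The states are bounded by (A1), and
$$|c(t,y_j,u_j)-c(t,y,u)|\le \mathrm{const}\,(1+|u_j|^p)|y_j-y|+|c(t,y,u_j)-c(t,y,u)|.$$
The last term tends to zero in $L^1$ by dominated convergence. The same holds for $a$, and Gronwall's inequality gives the continuity.

So step controls suffice in (P). A value $s$ kept for a time $\lambda$ corresponds to $\mu_\tau=\delta_s$ on an interval of length $\lambda/w(s)$.

Conversely, take an admissible process. Move its atoms at infinity to nearby finite points, and multiply all lengths by a common factor close to $1$ to restore admissibility. The cost changes arbitrarily little. Then replace each convex combination of Dirac measures by cyclic switching among them, in the same proportions. This gives step controls. By the chattering lemma [18], their trajectories converge uniformly as the switching period tends to zero. □

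The control $u=0$ shows that $\inf(\mathrm P)\le C$. By (5) there is a constant $S_0$ bounding the length of each admissible process with $\mathcal J\le\inf(\mathrm P)+1$. We fix $R=(1+\beta)e^{2\beta S_0}$ and define
$$
\iota=\max_{[0,T]\times B_R\times\gamma\mathbb R^m}\big|(w,F)-\Pi(w,F)\big| .\tag{6}
$$
By uniform continuity, $\iota\to0$ with the mesh size $d_2$ of the triangulation. If $(w,F)$ is uniformly Lipschitz in the polyhedral coordinates then $\iota=O(d_2)$, and if it is uniformly $C^{1,1}$ on the elements then $\iota=O(d_2^2)$.

**3.2 Lemma.** *Let (A1) and (A2) hold, $h\le1$ and $\iota\le T/(2S_0)$. Then some admissible process supported on the nodes has length at most $2S_0$ and cost at most $\inf(\mathrm P)+h+C\iota$.*

*Proof.* Take an admissible $\mu$ with $\mathcal J(\mu)\le\inf(\mathrm P)+h$, and replace $\mu_\tau$ by $\sum_l(\int\varphi_l\,d\mu_\tau)\delta_{s_l}$. The new total duration $T'$ satisfies $|T'-T|\le S_0\iota$. Multiplying all lengths by $T/T'\le2$ restores admissibility. This is equivalent to multiplying the vector field by $T/T'$. Along the original trajectory the field has changed by at most $C\iota$, so Gronwall's inequality applies. □

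We shall also need smoothed data. Extend $F$ to $t\in[-T/2,0]$ by $F(t)=3F(-t)-2F(-2t)$, and likewise beyond $T$. Next compose $F$ and $f$ with fixed smooth maps of $t$ and $r$ that have bounded derivatives, equal the identity on $[0,T]$ and $B_R$, and take values in $[-T/2,3T/2]$ and $B_{R+1}$. Finally convolve in $(t,r)$ with an even mollifier of radius $\rho\le1$. The components $w$ and $1$ of $X$ are left unchanged.

On $[0,T]\times B_R$ this changes the data by at most $C\rho^\alpha$. Hence it changes the cost of every admissible process of length at most $2S_0$ by at most $C\rho^\alpha$. The smoothed data satisfy, globally,
$$
|X|+|DX|+|Dg|\le C,\qquad|\partial_xX(z,s)|\le Cv(s),\tag{7}
$$
where $D$ is the derivative in $z$. If $\theta=1$ or (A4) holds, then also
$$
|D^2X|+|D^2g|\le\Lambda,\qquad|D\partial_xX(z,s)|\le\Lambda v(s),\qquad\Lambda=C\rho^{\alpha-2}\ge1 .\tag{8}
$$

## 4 Averaging of relaxed controls

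In this section the data are smooth and satisfy (7), and processes have length $S\le2S_0$. Subscripts $t$ and $x$ on vectors denote their components. By Gronwall's inequality, two processes of equal length satisfy
$$
|\mathcal J(\nu)-\mathcal J(\mu)|\le C\int_0^S\|\nu_\tau-\mu_\tau\|\,d\tau\tag{9}
$$
with the total variation norm. The results of the section are the next two propositions.

**4.1 Proposition.** *Divide $[0,S]$ into intervals $I$, choose $\eta_I\in[0,1]$, and let $\nu=(1-\eta_I)\mu+\eta_I\mu_I$ on $I$. Let $z$ and $z+e$ be the trajectories of $\mu$ and $\nu$, and put $E=\sum_I\eta_I|I|\ell(I)$. Then*
$$|e_t|\le\eta_I\ell(I)\ \text{ and }\ |e|\le C(\eta_I|I|+E)\ \text{ on }I,\qquad|e(S)|+|\mathcal J(\nu)-\mathcal J(\mu)|\le CE .$$

*Proof.* We have $\int_I(\nu-\mu)\,d\tau=0$ and $e_t'=w(\nu-\mu)$. With (4), this gives the first bound.

Put $\tilde e(\tau)=\int_0^\tau X(z,\nu-\mu)$. The oscillation of $X(z(\cdot),s)$ on $I$ is at most $C(\operatorname{dur}(I)+v(s)|I|)$, and $|\nu-\mu|\le\eta_I(\mu+\mu_I)$. So the increment of $\tilde e$ over $I$ is at most $C\eta_I|I|\ell(I)$. Its increment over a part of $I$ is at most $C\eta_I|I|$. Thus $|\tilde e|\le C(\eta_I|I|+E)$ on $I$, and $|\tilde e(S)|\le CE$. Moreover,
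$$|(e-\tilde e)'|=|X(z+e,\nu)-X(z,\nu)|\le C|e_t|+Cv(\nu)|\tilde e|+C|e-\tilde e| .$$
The first two terms on the right have integrals at most $CE$. Gronwall's inequality gives $|e-\tilde e|\le CE$. □

Let $\mu$ take the values $\mu^1,\dots,\mu^N$ on consecutive intervals of positive length. We call $\mu$ *optimally timed* if $\mathcal J$ cannot be lowered by changing these lengths while keeping the total length and the total duration. For such processes the estimate can be improved, uniformly in $N$.

**4.2 Proposition.** *Let (8) hold and let $\mu$ be optimally timed. Divide $[0,S]$ into intervals $I$, called cells, with $\operatorname{dur}(I)\le4h$. Group consecutive cells into blocks $K$, and let $m_K$ be the largest length of a cell in $K$. Put $P\mu=\mu_I$ on $I$, and $E=\sum_I|I|\ell(I)$. Then*
$$
|\mathcal J(P\mu)-\mathcal J(\mu)|\le C\Lambda\Big(E^2+\sum_K\big(m_K^2\,\ell(K)+h^{1-\theta}m_K^{1+\theta}\big)\Big).\tag{10}
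$$

The proof needs two lemmas. Along the trajectory $z$ of $\mu$, define $\Phi$ and $\psi$ by
$$\Phi'=DX(z,\mu)\Phi,\quad\Phi(0)=\mathrm{Id},\qquad\psi'=-DX(z,\mu)^\top\psi,\quad\psi(S)=\nabla g(z(S)).$$
Further put
$$A=\Phi^{-1}X(z,\mu),\qquad B=\Phi^\top DX(z,\mu)^\top\psi,\qquad\omega(\sigma,\tau)=B(\tau)\cdot A(\sigma)-B(\sigma)\cdot A(\tau).$$
The $t$-row of $DX$ is zero, so $\Phi$ and $\Phi^{-1}$ preserve the $t$-component of every vector. Hence (7) gives
$$
|A|+|B|\le C,\qquad|A_t|+|B_x|\le Cv(\mu).\tag{11}
$$

**4.3 Lemma.** *In the setting of Proposition 4.2,*
$$|\mathcal J(P\mu)-\mathcal J(\mu)|\le C\sum_I\iint_{I\times I}|\omega|+C\Lambda\Big(E^2+\sum_I|I|^2\ell(I)\Big).$$

*Proof.* We use Proposition 4.1 with $\nu=P\mu$. It gives $\mathcal J(\nu)-\mathcal J(\mu)=\psi(S)\cdot e(S)+O(\Lambda E^2)$. By Taylor's formula and (8),
$$
(\psi\cdot e)'=\psi\cdot X(z,\nu-\mu)+\psi\cdot DX(z,\nu-\mu)e+O\big(\Lambda(e_t^2+v(\nu)|e|^2)\big).\tag{12}
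$$
We integrate over a cell $I$. Call a quantity *negligible* if it is $O(\Lambda\ell(I)(|I|+E)^2)$; the sum of such quantities over the cells is covered by the assertion. The integral of the remainder in (12) is negligible.

For $\sigma,\tau\in I$, define $A(\tau;\sigma)$ and $B(\tau;\sigma)$ like $A(\tau)$ and $B(\tau)$, but with $\mu_\sigma$ in place of $\mu_\tau$. By (7) and (8),
$$
\begin{aligned}&A_t(\tau;\sigma)=A_t(\sigma),&&|A_x(\tau;\sigma)-A_x(\sigma)|\le C|I|,\\
&|B_t(\tau;\sigma)-B_t(\sigma)|\le C\Lambda|I|,\qquad&&|B_x(\tau;\sigma)-B_x(\sigma)|\le C\Lambda|I|\,v(\mu_\sigma).\end{aligned}\tag{13}
$$

Put $\chi(\tau,\sigma)=\psi(\tau)\cdot X(z(\tau),\mu_\sigma)$. The integral of the first term in (12) equals $|I|^{-1}\iint_{I\times I}(\chi(\tau,\sigma)-\chi(\sigma,\sigma))$, so its modulus is at most $\iint_{I\times I}|\partial_\tau\chi|$. By (11) and (13),
$$\partial_\tau\chi=B(\tau;\sigma)\cdot A(\tau)-B(\tau)\cdot A(\tau;\sigma)=-\omega(\sigma,\tau)+O\big(\Lambda|I|(v(\mu_\sigma)+v(\mu_\tau))\big).$$
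This term therefore contributes at most $\iint_{I\times I}|\omega|$ and a negligible quantity.

For the second term in (12), let $A^\circ$ and $B^\circ$ be $A$ and $B$ minus their means over $I$. By (13), this term equals
$$-B^\circ\cdot\Phi^{-1}e+O\big(\Lambda|I|(|e_t|+v(\nu)|e|)\big),$$
and the error has a negligible integral. Next,
$$(\Phi^{-1}e)'=\Phi^{-1}\big(X(z+e,\nu)-X(z,\mu)-DX(z,\mu)e\big)$$
differs from $-A^\circ$ by a vector of size $O(|I|+E)$ with zero $t$-component. Since $\int_IB^\circ=0$ and $\int_I|B_x^\circ|\le C\ell(I)$, the integral of the second term equals, up to a negligible quantity,
$$\iint_{\sigma<\tau}B^\circ(\tau)\cdot A^\circ(\sigma)=\frac12\iint_{\sigma<\tau}\big(B^\circ(\tau)\cdot A^\circ(\sigma)-B^\circ(\sigma)\cdot A^\circ(\tau)\big).$$
The equality holds because the left integrand has zero integral over $I\times I$. The right integrand is $\omega$ minus its mean in $\sigma$ and minus its mean in $\tau$. So the expression is bounded by $\frac32\iint_{I\times I}|\omega|$. □

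The next lemma adapts two known ideas. A nonnegative singular quadratic functional yields a monotone family of symmetric matrices; see Jacobson and Speyer [10] and, for switching times, Agrachev and Gamkrelidze [2]. The length of a monotone curve of Lagrangian subspaces is controlled by its Maslov index; see Agrachev and Beschastnyi [1]. We prove directly the form needed here.

**4.4 Lemma.** *Let $A_i,B_i\in\mathbb R^k$ with $A_i\ne0$, $1\le i\le N$. For $\xi\in\mathbb R^N$ put*
$$V_i=\sum_{j\le i}\xi_jA_j,\qquad Q(\xi)=\sum_i\xi_iB_i\cdot(V_{i-1}+V_i).$$
*If $Q(\xi)\ge0$ whenever $V_N=0$, then there are $\vartheta_1\le\dots\le\vartheta_N$ in $[-k\pi/2,k\pi/2]$ such that, for all $i,j$,*
$$|B_j\cdot A_i-B_i\cdot A_j|\le|(A_i,B_i)|\,|(A_j,B_j)|\,|\vartheta_j-\vartheta_i| .$$

*Proof.* Fix $\delta>0$. As $A_i\neq0$, the form $Q+\delta\sum_{i<N}|V_i|^2$ is positive definite on $\{V_N=0\}$. By compactness of the unit sphere,
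$$Q_\delta=Q+\delta\sum_{i<N}|V_i|^2+C_\delta|V_N|^2$$
is positive definite on $\mathbb R^N$ for a large $C_\delta$.

Starting from $U_N=C_\delta\mathrm{Id}$, define symmetric matrices backwards by
$$V\cdot Y_iV=\min_{\lambda\in\mathbb R}\big[\lambda B_i\cdot(2V+\lambda A_i)+(V+\lambda A_i)\cdot U_i(V+\lambda A_i)\big],\qquad U_{i-1}=Y_i+\delta\,\mathrm{Id}.$$
The minimum exists. Indeed, by induction, the coefficient of $\lambda^2$ is the minimum of $Q_\delta$ subject to $\xi_1=\dots=\xi_{i-1}=0$ and $\xi_i=1$, which is positive.

The choice $\lambda=0$ gives $Y_i\le U_i$, so the matrices $M_i=Y_i+i\delta\,\mathrm{Id}$ are nondecreasing in $i$. Translating the minimization variable shows that, for every $\lambda$,
$$V\cdot Y_iV=\lambda B_i\cdot(2V+\lambda A_i)+(V+\lambda A_i)\cdot Y_i(V+\lambda A_i).$$
Differentiation at $\lambda=0$ yields $Y_iA_i=-B_i$.

For a real symmetric $M$ let $Z(M)=(M+\sqrt{-1}\,\mathrm{Id})^{-1}$, a complex symmetric matrix. Along a segment with $M'\ge0$ we have $Z'=-ZM'Z$. Thus the operator norm satisfies
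$$\|Z'\|\le\|(M')^{1/2}Z\|^2\le\operatorname{tr}\big(M'(M^2+\mathrm{Id})^{-1}\big)=(\operatorname{tr}\arctan M)'.$$
Hence the numbers $\vartheta_i=\operatorname{tr}\arctan M_i$ are nondecreasing, and $\|Z(M_j)-Z(M_i)\|\le|\vartheta_j-\vartheta_i|$.

With $\zeta_i=(M_i+\sqrt{-1}\,\mathrm{Id})A_i$, the resolvent identity gives
$$\zeta_i^\top\big(Z(M_j)-Z(M_i)\big)\zeta_j=A_i\cdot(M_i-M_j)A_j=B_j\cdot A_i-B_i\cdot A_j+(i-j)\delta A_i\cdot A_j .$$
Also $|\zeta_i|=|(A_i,B_i-i\delta A_i)|$. It remains to let $\delta\to0$ along a sequence for which all $\vartheta_i$ converge. □

*Proof of Proposition 4.2.* Fix a block $K$ with left end $\tau_K$. Put
$$G=\Phi^\top\big(\psi\cdot D^2X(z,\mu)\big)\Phi,\qquad\Gamma(\tau)=\int_{\tau_K}^\tau G,\qquad\tilde B=B-\Gamma A .$$
The matrix $G$ is symmetric. By (8), its $tt$-entry is $O(\Lambda)$ and its other entries are $O(\Lambda v(\mu))$. Where $\mu=\mu^i$, differentiation gives $A'=0$ and $B'=GA$. So $A$ and $\tilde B$ have constant values $A_i$ and $B_i$ there. We have $A_i\ne0$ because one component of $X$ equals $1$.

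We check the hypothesis of Lemma 4.4. Change the length $\lambda_i$ of the $i$-th interval to $\lambda_i+\delta\xi_i$. Equivalently, keep the intervals and multiply the vector field by $1+\delta\xi(\tau)$, where $\xi(\tau)=\xi_i/\lambda_i$ on the $i$-th interval. The first derivative of the trajectory at $\delta=0$ is $\Phi V$, where $V'=\xi A$ and $V(0)=0$. Thus $V$ is piecewise affine with nodal values $V_i$. The second derivative $z_2$ solves
$$z_2'=DX\,z_2+D^2X(\Phi V,\Phi V)+2\xi\,DX\,\Phi V,\qquad z_2(0)=0 .$$

Suppose $V_N=0$. The first two components of $\Phi(S)V_N$ are $\sum_i\xi_iw(\mu^i)$ and $\sum_i\xi_i$, so the total duration and length are preserved. Optimal timing and integration by parts give
$$0\le\frac{d^2\mathcal J}{d\delta^2}\Big|_{\delta=0}=\psi(S)\cdot z_2(S)=\int_0^S(V\cdot GV+2\xi B\cdot V)\,d\tau=2\int_0^S\xi\tilde B\cdot V\,d\tau=Q(\xi).$$

Now fix $\varrho=2^{-j}m_K$ with $j\ge0$, and consider the cells $I\subset K$ with $\varrho/2<|I|\le\varrho$. Put $\lambda=\ell(K)+(h/\varrho)^{1-\theta}$ and
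$$\hat A=(\lambda^{-1/2}A_t,\ \lambda^{1/2}A_x),\qquad\hat B=\Lambda^{-1}(\lambda^{1/2}\tilde B_t,\ \lambda^{-1/2}\tilde B_x).$$
This scaling divides every product $B_i\cdot A_l$ by $\Lambda$. So Lemma 4.4 applies to the values of $(\hat A,\hat B)$. It provides a nondecreasing step function $\vartheta$ on $[0,S]$ with total variation at most $k\pi$.

On $K$ we have $|\tilde B_t|\le C\Lambda$ and $|\tilde B_x|\le Cv(\mu)+C\Lambda\ell(K)$. Together with (11) this gives
$$|(\hat A,\hat B)|\le C\lambda^{-1/2}(\lambda+v(\mu))\quad\text{on }K.$$
By (4), our cells satisfy $\ell(I)\le4\lambda\varrho$. Hence $\int_I|(\hat A,\hat B)|\le C\lambda^{1/2}\varrho$.

Finally,
$$\omega(\sigma,\tau)=\tilde B(\tau)\cdot A(\sigma)-\tilde B(\sigma)\cdot A(\tau)+A(\sigma)\cdot(\Gamma(\tau)-\Gamma(\sigma))A(\tau).$$
On $I\times I$ the last term is $O(\Lambda(\ell(I)+|I|v(\mu_\sigma)))$. Therefore
$$\iint_{I\times I}|\omega|\le C\Lambda\big(\lambda\varrho^2\operatorname{osc}_I\vartheta+|I|^2\ell(I)\big),$$
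where the oscillation is taken over the interior of $I$. These oscillations add up to at most $k\pi$, and $\lambda\varrho^2=\varrho^2\ell(K)+h^{1-\theta}\varrho^{1+\theta}$. Sum over $j$, which gives geometric series, and then over the blocks. Since $\sum_{I\subset K}|I|^2\ell(I)\le m_K^2\ell(K)$, Lemma 4.3 yields (10). □

## 5 Error estimates for the discrete problem

The discrete problem of [12] is
$$
(\mathrm{RP}_d)\qquad\begin{cases}\text{Minimize}&\displaystyle\int_0^T\sum_lq_l(t)\,a_0(t,y,s_l)\,dt+f(y(T))\\[1mm]
\text{subject to}&\displaystyle\frac{dy}{dt}=\sum_lq_l(t)\,c_0(t,y,s_l),\quad y(0)=y_0,\quad q\text{ satisfies (3)}.\end{cases}
$$
As there, the integral and the state equation are evaluated exactly. The discrete states are absolutely continuous, so the problem is meaningful also for $\theta=1$.

Call an admissible process *discrete* if it is supported on the nodes and is constant on each of $T/h$ consecutive intervals $I$ of duration $h$. The formula $q_l=|I|\mu_I(\{s_l\})/h$ identifies discrete processes with the functions $q$ satisfying (3), and it preserves the cost.

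**5.1 Theorem.** *Let (A1)–(A3) hold, and let $\iota$ be given by (6). There are $C,h_0>0$, depending only on $T,n,p,\alpha,\theta,\beta$ and the $\beta_R$, such that for $h,\iota\le h_0$ the problem $(\mathrm{RP}_d)$ has a solution and*
$$
0\le\min(\mathrm{RP}_d)-\inf(\mathrm P)\le C(h^\kappa+\iota),\qquad\kappa=\max\Big\{\frac1{1+\theta},\frac\alpha{1+\alpha}\Big\}.\tag{14}
$$
*If (A4) holds as well, $\kappa$ can be replaced by $1/(1+\theta-\theta^2/2)$, which is strictly larger for $0<\theta<1$.*

*Proof.* The lower bound follows from Proposition 3.1. The feasible set of $(\mathrm{RP}_d)$ is closed and finite-dimensional, and it is nonempty by the construction below. The cost is continuous, and it is coercive by (5). So a solution exists.

*Step 1: slowing down the concentrations.* We shall choose $\varepsilon\in[h,\frac12]$ and $\rho$ with $\rho^\alpha\le\varepsilon$. From now on $\mathcal J$ is the cost for the data smoothed with radius $\rho$.

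Take the process from Lemma 3.2. Minimize $\mathcal J$ over the compact set of nonnegative interval lengths with the same total length $S$ and total duration $T$, and delete intervals of length zero. This gives an optimally timed process $\mu$, supported on the nodes, with
$$\mathcal J(\mu)\le\inf(\mathrm P)+C(\varepsilon+\iota).$$
To get the error bound $C(\varepsilon+\iota)$, it now suffices to find a discrete process of length $S$ with cost at most $\mathcal J(\mu)+C\varepsilon$.

Let $\bar\mu$ be the mean of $\mu$ over $[0,S]$, and put
$$\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\bar\mu .$$
This process is admissible and satisfies $w(\mu^\varepsilon)\ge\varepsilon T/S$. Any process with these two properties divides $[0,S]$ into consecutive intervals of duration $h$, which we call *its cells*. They satisfy
$$
|I|\le Ch/\varepsilon .\tag{15}
$$
If the process is supported on the nodes, averaging it over its cells gives a discrete process.

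*Step 2: the exponent $1/(1+\theta)$.* Take $\varepsilon=h^{1/(1+\theta)}$ and $\rho=h$. Let $P$ be the averaging over the cells of $\mu^\varepsilon$. Apply (9), then Proposition 4.1 to $\mu^\varepsilon$ with $\eta_I=1$. By (4) and (15),
$$\mathcal J(P\mu^\varepsilon)-\mathcal J(\mu)\le C\varepsilon+C\sum_Ih^{1-\theta}|I|^{1+\theta}\le C(\varepsilon+h\varepsilon^{-\theta})\le C\varepsilon .$$

*Step 3: the exponent $\alpha/(1+\alpha)$.* Here we may take $\theta=1$, so that (8) holds. Let $\varepsilon=h^{\alpha/(1+\alpha)}$ and $\rho=h/\varepsilon$; then $\rho^\alpha=\varepsilon$. Let $P$ again be the averaging over the cells of $\mu^\varepsilon$. Their duration with respect to $\mu$ is at most $2h$.

We have $P\mu^\varepsilon=(1-\varepsilon)P\mu+\varepsilon\bar\mu$. By (9), (15), and Proposition 4.2 with a single block,
$$\mathcal J(P\mu^\varepsilon)\le\mathcal J(P\mu)+C\varepsilon\le\mathcal J(\mu)+C\rho^{\alpha-2}\rho^2+C\varepsilon\le\mathcal J(\mu)+C\varepsilon .$$
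This completes the proof of (14).

*Step 4: the refinement under (A4).* The cases $\theta=0$ and $\theta=1$ are contained in (14), so let $0<\theta<1$. Take $\rho=h$; then $\Lambda=C$. Define $\varepsilon$ and $b$ by
$$h=\varepsilon^{1+\theta-\theta^2/2},\qquad b=\varepsilon^{1-\theta}.$$
We slow the concentrations down once more, locally, using a stopping rule of Calderón-Zygmund type [4].

Call a union $K$ of consecutive cells of $\mu^\varepsilon$ *dense* if its $\mu^\varepsilon$-duration is less than $b|K|$. For small $h$, the interval $[0,S]$ is not dense. Starting from $[0,S]$, split each non-dense union of at least two cells into two parts whose numbers of cells differ by at most one. We end with blocks of two kinds:

* single cells $K$ that are not dense, so that $|K|\le h/b$;
* dense blocks $K$. Their $\mu^\varepsilon$-duration is at least $b|K|/3$, because it is at least a third of the duration of a non-dense parent.

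Put $\eta_K=0$ for the first kind and $\eta_K=\min\{\frac12,\ \varepsilon b^{\theta-1}/|K|\}$ for the second. Define
$$\mu^*=(1-\eta_K)\mu^\varepsilon+\eta_K\mu^\varepsilon_K\quad\text{on }K .$$
Then $w(\mu^*)\ge\varepsilon T/S$ everywhere, and $w(\mu^*)\ge\eta_Kb/3$ on dense blocks. Each block keeps its duration, so it is a union of cells of $\mu^*$. Let $P$ and $m_K$ refer to these cells, and let $\operatorname{dur}$ and $\ell$ refer to $\mu$. Since $\mu^*\ge\mu/4$, each cell has $\operatorname{dur}(I)\le4h$. On dense blocks,
$$
\ell(K)\le2b^{1-\theta}|K|,\qquad m_K\le\min\{Ch/\varepsilon,\ 3h/(\eta_Kb)\}.\tag{16}
$$

On $K$, the discrete process $P\mu^*$ equals $(1-\varepsilon)[(1-\eta_K)P\mu+\eta_K\mu_K]+\varepsilon\bar\mu$. Apply (9), and apply Proposition 4.1 to $P\mu$ and the partition into blocks. This gives
$$|\mathcal J(P\mu^*)-\mathcal J(P\mu)|\le C\varepsilon+C\sum_K\eta_K|K|\ell(K)\le C\varepsilon .$$

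It remains to bound the right-hand side of (10) by $C\varepsilon$. First, (4) and (15) give $E^2\le C(h\varepsilon^{-\theta})^2=C\varepsilon^{2-\theta^2}\le C\varepsilon$.

If $\eta_K\in\{0,\frac12\}$, then $m_K\le6h/b$, and hence
$$h^{1-\theta}m_K^{1+\theta}\le Chb^{-\theta}|K|=C\varepsilon^{1+\theta^2/2}|K|\le C\varepsilon|K| .$$
For the other blocks, the two bounds on $m_K$ in (16) give
$$h^{1-\theta}m_K^\theta\cdot m_K\le Ch\varepsilon^{-\theta}\cdot\frac{h|K|}{\varepsilon b^\theta}=C\varepsilon|K| .$$

On blocks of the first kind, $m_K^2\ell(K)\le Ch^{1-\theta}m_K^{1+\theta}$ by (4), and this has just been estimated. On dense blocks,
$$m_K^2\ell(K)\le C(h/\varepsilon)^2b^{1-\theta}|K|=C\varepsilon^{2\theta-\theta^2+(1-\theta)^2}|K|=C\varepsilon|K| .$$
Since $\sum_K|K|=S\le2S_0$, the proof is complete. □

For critical coupling the order in $h$ is thus $1/2$ for Lipschitz data and $2/3$ for $C^{1,1}$ data. The four problems computed in [12, Section 6] have $\theta=0$, so their error is $O(h+\iota)$.

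## 6 Examples showing sharpness

Example 1.2 satisfies (A1)–(A4) with $\theta=1$. By (2), no further smoothness in $(t,y)$ can raise the exponent $2/3$ in the critical case. We now treat all parameters. The lower bounds hold for every choice of nodes, so they are caused by the time grid alone.

**6.1 Theorem.** *Let $1\le p<\infty$, $\alpha\in[1,2]$, $\theta\in[0,1]$ and $T=n=m=1$, and let $\kappa$ be as in (14). There are constants $\beta$, $\beta_R$ and $c_*,h_*>0$ such that, among the problems satisfying (A1)–(A3) with these constants:*

1. *for every step $h\le h_*$ there is one with $\inf(\mathrm{RP}_d)-\inf(\mathrm P)\ge c_*h^\kappa$ for every choice of nodes;*
2. *there is a single one with $\inf(\mathrm{RP}_d)-\inf(\mathrm P)\ge c_*h^\kappa|\log h|^{-4}$ for all $h\le h_*$ and every choice of nodes.*

*For $\alpha=2$ and problems satisfying also (A4), both statements hold with $2/(2+\theta)$ in place of $\kappa$.*

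*Proof.* For $\theta=0$, Example 1.1 proves everything. Let $\theta>0$, so that $\kappa<1$. Below, $c_*$ denotes positive constants independent of $h$ and of the function $U$.

*Step 1: the problem.* Let $U:[0,1]\to[0,3]$ be continuous, with $U(0)=0$ and $U(\zeta)-2\zeta$ nondecreasing. With the convention $0^0=1$, put
$$W(\zeta)=\int_0^\zeta U,\qquad W^*(r)=\max_{0\le\zeta\le1}(\zeta r-W(\zeta)),\qquad H(\zeta,r)=\int_0^{|r|}\min\{\zeta^{1-\theta},\xi^{\alpha-1}\}\,d\xi .$$
Writing $w=w(s)$, define the data by $y_0=0$ and
$$c_0=1,\qquad a_0=1+t+W(w)+H(w,r-U(w)),\qquad f(r)=8-2r+\int_0^rW^* .$$

The function $W^*$ is $1$-Lipschitz, vanishes for $r\le0$, and satisfies $W^*(r)\ge(r-3)_+$. Hence $f\ge0$ and $f'$ is $1$-Lipschitz. Also $|\partial_rH|\le\zeta^{1-\theta}$, and for $\alpha>1$ the derivative $\partial_rH$ is $(\alpha-1)$-Hölder in $r$ with constant at most $2$. So (A1)–(A3) hold with constants independent of $U$.

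For an admissible process, $y(\tau)=\tau$ and $\int_0^St(\tau)\,d\tau=S-\int_0^S\tau w(\mu_\tau)\,d\tau$. Therefore
$$
\mathcal J(\mu)=8+\int_0^S\!\!\int\mathcal D(\tau,w(s))\,\mu_\tau(ds)\,d\tau,\tag{17}
$$
where
$$\mathcal D(\tau,\zeta)=\big[W(\zeta)-\tau\zeta+W^*(\tau)\big]+H(\zeta,\tau-U(\zeta)).$$
Both summands of $\mathcal D$ are nonnegative, and both vanish for $\zeta=U^{-1}(\tau)$.

Since $\int_0^{U(1)}U^{-1}=\int_0^1\zeta\,dU\ge1$, there is $S\le U(1)$ with $\int_0^SU^{-1}=1$. Choose Dirac-valued processes for which $w$ equals the means of $U^{-1}$ on finer and finer partitions of $[0,S]$. They are admissible, and their costs tend to $8$. So $\inf(\mathrm P)=8$.

*Step 2: discrete processes.* Let $h$ be so small that $\varepsilon=h^\kappa\le\frac16$. Put
$$\varrho=\frac h{12\varepsilon},\qquad\Omega=[U(3\varepsilon),U(4\varepsilon)],\qquad\Delta=\min_{i=2,3,4}\big(U((i+1)\varepsilon)-U(i\varepsilon)\big).$$
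For $\tau\in\Omega$, the bracket in $\mathcal D$ equals $\int_{U^{-1}(\tau)}^\zeta(U-\tau)$. It is at least $\varepsilon\Delta$ if $\zeta<\varepsilon$, and at least $(\zeta-5\varepsilon)\Delta$ if $\zeta>6\varepsilon$. Thus
$$
\mathcal D(\tau,\zeta)\ge\tfrac16\Delta\max\{\zeta,\varepsilon\}\qquad\text{for }\tau\in\Omega,\ \zeta\notin[\varepsilon,6\varepsilon].\tag{18}
$$
Since $\kappa\ge1/(1+\theta)$ and $\kappa\ge\alpha/(1+\alpha)$, we also have
$$
H(\varepsilon,\varrho/4)\ge c_*\min\{h\varepsilon^{-\theta},(h/\varepsilon)^\alpha\}\ge c_*\varepsilon .\tag{19}
$$

Let $I$ be a cell of a discrete process, and put $I'=I\cap\Omega$. Call an atom $s$ *good* if $w(s)\in[\varepsilon,6\varepsilon]$. We estimate the contribution of $I'$ to the integral in (17) in three cases.

* Let $|I|\le\varrho$. Then $w(\mu_I)=h/|I|\ge12\varepsilon$, and good atoms account for at most $6\varepsilon$ of this. By (18), the contribution is at least $\Delta\varepsilon|I'|$.
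* Let the good atoms have total mass at most $\frac12$. By (18), the contribution is at least $\Delta\varepsilon|I'|/12$.
* Let the good atoms have mass greater than $\frac12$, and let $|I'|\ge\varrho$. For each good $s$ we have $|\tau-U(w(s))|\ge\varrho/4$ on at least half of $I'$. As $H$ is nondecreasing in $\zeta$ and in $|r|$, the contribution is at least $\frac14H(\varepsilon,\varrho/4)|I'|\ge c_*\varepsilon|I'|$.

Every remaining cell has $|I'|<\varrho<|I|$. At most two of them overlap $\Omega$, because each such cell contains an end point of $\Omega$ in its interior. Since $|\Omega|\ge\Delta$ and $\Delta\le3$, we obtain
$$
\inf(\mathrm{RP}_d)-\inf(\mathrm P)\ge c_*\Delta^2h^\kappa\qquad\text{provided }4\varrho\le\Delta .\tag{20}
$$

*Step 3: the choice of $U$.* For the first statement take $U(\zeta)=2\zeta+\min\{1,\zeta/(5\varepsilon)\}$; then $\Delta\ge\frac15$. For the second take $U(\zeta)=2\zeta+1/(1-\log\zeta)$, which does not depend on $h$; then $\Delta\ge c_*|\log h|^{-2}$. In both cases $4\varrho=h^{1-\kappa}/3\le\Delta$ for small $h$, so (20) applies.

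Finally, (A4) is satisfied if we take $H(\zeta,r)=\zeta^{1-\theta}r^2$ instead. With $\varepsilon=h^{2/(2+\theta)}$, we then have $H(\varepsilon,\varrho/4)\ge c_*\varepsilon$ in place of (19). The rest of the proof is unchanged. □

Theorems 5.1 and 6.1 determine the worst-case order in $h$ under (A1)–(A3) for all $p$, $\alpha$ and $\theta$. Under (A4) they determine it for $\theta=0$ and $\theta=1$. For $0<\theta<1$ in that smaller class they place it between $1/(1+\theta-\theta^2/2)$ and $2/(2+\theta)$, and we do not know its exact value.
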